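# On PAC Learning of Concepts Approximated by Fixed-Size Networks Without Gradient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**— Rao, Uppuluri and Oblow obtained PAC guarantees for concepts on $[0,1]^d$ that are arbitrarily well approximated by networks with one hidden layer of $M$ units, assuming two conditions on the gradient of the error. Both conditions are removed here, for every distribution with a density and every activation function definable in an o-minimal structure. A different update rule is used, and the hypotheses are polynomial threshold functions. A one-pass algorithm with constant time per example converges almost surely, and its sample size depends on the distribution only through the logarithm of a slab width. For logistic units, a batching algorithm needs $O\big((\binom{d+M}{M}+\ln(1/\delta))/\epsilon\big)$ examples, whatever the density. For fixed $M$ and polynomially many queries, a statistical query lower bound matches the order $d^M/\epsilon$ up to logarithmic factors.

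**Keywords**— PAC learning, stochastic approximation, neural networks, o-minimal structures, statistical queries.

## I. INTRODUCTION

In the *Probably Approximately Correct* (PAC) model of Valiant [25], a concept must be learned to a prescribed precision and confidence from a finite sample. For concepts described by neural networks, the main obstacle is computational. Incremental algorithms are cheap to run, but their analysis usually assumes that the error surface leads them to a good hypothesis.

Rao, Uppuluri and Oblow [20] studied the concepts whose indicator functions are limits of networks with $M$ hidden units. Their main result, Theorem 2 of [20], gives almost sure convergence, a finite sample bound, and a bound uniform in time. Besides the approximation condition, it requires the error to have a Lipschitz gradient and to decrease at a fixed rate along the update direction. These two gradient conditions cannot in fact hold together (Section II-C).

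We show that guarantees of all three kinds hold with no condition on the error surface. We assume that the distribution has a density and that the activation function is *tame* (Section II-B), as the usual ones are. Neither assumption can simply be dropped. No bound on the weights is needed.

Later work replaces the gradient conditions by other restrictions. The time-uniform bounds of Pham, Rinaldo and Sarkar [18] assume a contracting recursion for the loss. The kernel methods of Shalev-Shwartz et al. [21] and Goel and Klivans [12] need bounded weights, whereas the weights diverge when continuous networks approach a nonconstant indicator. For Boolean functions of $M$ halfspaces, Alman, Patel and Servedio [1] obtain time $2^{\sqrt d(\log d)^{O(M)}}$ under arbitrary distributions. Under log-concave distributions and for fixed $M$, Diakonikolas, Kane and Ma [7] obtain time $\mathrm{poly}(d)\,2^{\mathrm{polylog}(1/\epsilon)}$, even with noise. These last two works treat a larger class than ours. For the class of [20] with fixed $M$, we obtain time polynomial in $d$, $1/\epsilon$, $\ln(1/\delta)$ and $\ln\rho$ under every density bounded by $\rho$. We know of no earlier guarantee of this kind.

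Two technical issues arise.

- (a) *Representation of the Limits*: Networks of fixed size do not form a closed set (Petersen et al. [17]), since large weights may cancel and produce new functions. Chui, Li and Mhaskar [6] found limitations on the indicators obtainable with one hidden layer. We prove that every indicator in the closure is a parity of boundedly many halfspaces, at most $M$ for logistic units. Such a parity is the sign of a product of affine functions, an observation already used by Blum and Rivest [3].
- (b) *Incremental Learning Without a Margin*: Examples may fall arbitrarily near the boundary. We use cutting-plane updates, as did Maass and Turán [14] and, for bounded densities, Block and Simchowitz [2]. We combine them with a version of Gallant's pocket rule [11].

In terms of sample complexity, $O(d^M/\epsilon)$ examples suffice for logistic units when $M$ and $\delta$ are fixed. We prove a lower bound with the same exponent in the statistical query model. The closest earlier bound, due to Tiegel [23], has the form $d^{\Omega(M)}$. The representation in (a), the resulting learning theorems and the exact exponent are the new contributions. The tools in (b) are known.

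Section II collects preliminary facts. Section III-A proves the representation theorem. The basic and batching algorithms are analyzed in Sections III-B and III-C, and the lower bound is proved in Section III-D.

## II. PRELIMINARIES

### A. PAC Learning

Let $X=[0,1]^d$, and let $c\subseteq X$ be a measurable *concept*. The *examples* are pairs $(x_n,1_c(x_n))$, with the $x_n$ drawn independently from an unknown distribution $P_X$. The *error* of a hypothesis is the probability that it differs from $1_c$ at a new point. The aim is error below $\epsilon$ with probability at least $1-\delta$, where $0<\epsilon,\delta<1$.

We write $H(t)=1$ for $t>0$ and $H(t)=0$ otherwise. The open ball of radius $r$ about $p$ is $B(p,r)$. "Almost everywhere" (a.e.) and "in measure" refer to Lebesgue measure. Running times count operations on real numbers.

### B. Approximation by Networks

An *$M$-unit network* with activation function $\sigma$ is a function

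$$f(x)=\sum_{j=1}^M a_j\,\sigma(b_j^Tx-t_j)$$

with arbitrary real weights. A *sigmoid* is a continuous $\sigma:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$.

We call $\sigma$ *tame* if it is definable in an o-minimal expansion of the real field [9]. Examples are the *logistic* function $1/(1+e^{-t})$, the functions tanh, arctan and erf, and piecewise polynomials with finitely many pieces [22,26]. We use the following facts.

**Lemma 1** ([9,16]) *Let $\sigma$ be tame.*

*(a) For each $m$ there is an integer $\kappa(m)\ge1$ such that, for every $m$-unit network $F$ on $\mathbb R$, the set $\{|F|>1/2\}$ has at most $\kappa(m)$ connected components.*

*(b) If $f_1,f_2,\dots$ are $M$-unit networks on $\mathbb R^d$ and $\mathcal U$ is an ultrafilter on the indices, then $\{x:\{k:f_k(x)>1/2\}\in\mathcal U\}$ is definable.*

*(c) For each definable $A\subseteq\mathbb R^d$ there is a closed set $E$, a finite union of $C^1$ submanifolds of dimension at most $d-2$, with the following property. Near any $p\notin E$, the function $1_A$ is either constant, or constant on each side of a $C^1$ hypersurface through $p$.*

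Part (a) is uniform finiteness. Part (b) is the Marker–Steinhorn theorem that types over the reals are definable. Part (c) follows from $C^1$ cell decomposition: let $E$ be the closure of the union of the cells of dimension at most $d-2$ and the frontiers of the cells of dimension $d-1$. A set such as $E$ is null, and removing it from a connected open set leaves that set connected.

### C. Stochastic Approximation Algorithms

Let $\bar\mu(w)=\int|f_w-1_c|\,dP_X$, where $w$ lists the weights of a sigmoidal network $f_w$, and let $\mathbf 1=(1,\dots,1)^T$. Conditions 2 and 3 of [20] require that $\nabla\bar\mu$ be Lipschitz and that $\nabla\bar\mu^T\mathbf 1\ge\theta>0$ wherever $\bar\mu>0$.

These requirements are incompatible. Take $w$ with $f_w\equiv2$. The function $t\mapsto\bar\mu(w-t\mathbf 1)$ has derivative at most $-\theta$ until its first zero. By continuity the same holds at that zero, so the function becomes negative, which is impossible. Moreover, the recursion of [20] never leaves the line $w_0+\mathbb R\mathbf 1$. We therefore replace its step sizes by a cutting-plane rule.

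**Lemma 2** (Vaidya [24]) *For $N\ge2$ there is a deterministic rule that produces $v_1\in\mathbb R^N$ and, on receiving any nonzero vector $g_k$, produces $v_{k+1}$. It stores $O(N^2)$ numbers and uses $\mathrm{poly}(N)$ operations per step. There is a number $G=O(N)$ such that, whenever*

$$\{w:\|w\|\le2,\ \ g_j^T(w-v_j)\ge0\text{ for all }j\le k\}$$

*contains a ball of radius $\tau\le1$, we have $k<G\ln(2N/\tau)$.*

The ellipsoid method [13] may be used instead, with $G=2N(N+1)$. It has the familiar form $v_{k+1}=v_k+\Gamma_kg_k$ with a matrix step size $\Gamma_k$.

## III. ALGORITHMS FOR PAC LEARNING

We impose one condition on the concept and the distribution.

**Condition 1** *The distribution $P_X$ has a density. There is a connected open set $\Omega\subseteq X$ with $P_X(\Omega)=1$ on which some sequence of $M$-unit networks converges to $1_c$ in measure.*

For $\Omega=(0,1)^d$, the approximation requirement is Condition 1 of [20]. The learner need not know $\Omega$. If the density is positive on a connected open set and zero elsewhere, it suffices that $\inf_w\bar\mu(w)=0$. For any sigmoid, the condition covers alternating stripes bounded by $M$ parallel hyperplanes, and unions of $M$ halfspaces that are disjoint within $X$. Boundaries may also cross, as in the $\{0,1\}$-valued function $H(\ell_1)+H(\ell_2)-H(\ell_1+\ell_2)$ with $\ell_1,\ell_2$ affine.

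The density is needed because convergence in measure ignores null sets, so that every finite set is an admissible concept. Some restriction on the sigmoid is also needed, by a device of Maiorov and Pinkus [15]. Let $\{g_k\}_{k\ge1}$ be dense among the continuous maps of $[0,1]$ into itself. Choose a sigmoid with $\sigma(t-2k)=g_k(t)/k$ for $t\in[0,1]$. Then every measurable subset of $[0,1]$ is admissible with $M=d=1$, and no sample size suffices even under the uniform distribution.

### A. Representation of Concepts

**Theorem 1** *For each tame $\sigma$ and each $M$ there is an integer $K\ge1$, independent of $d$, with the following property. Under Condition 1,*

$$1_c=m_0+\sum_{i=1}^{K'}H(\ell_i)\quad\text{a.e. on }\Omega, \tag{3.1.1}$$

*where $K'\le K$, $m_0$ is an integer, and the $\ell_i$ are affine functions with unit gradients whose zero sets meet $\Omega$. For logistic $\sigma$ one can take $K=M$.*

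The proof uses two lemmas. Both start from the classical fact that a ridge function is annihilated by differences taken along its level sets [19].

Let $f_k$ be the networks of Condition 1. The $j$th unit of $f_k$ is a function of $u_{kj}^Tx$ for some unit vector $u_{kj}$. Passing to a subsequence, we assume that $f_k\to1_c$ a.e. on $\Omega$ and that $u_{kj}\to u_j$.

Write $T_eF(x)=F(x+e)$ and $\Delta_eF=T_eF-F$. Translation preserves measure and is continuous in measure. Hence, if $F_k\to F$ in measure on an open set containing $B+e$, where $B$ is a closed ball, then

$$e_k\to e\quad\Longrightarrow\quad T_{e_k}F_k\to T_eF\ \text{ in measure on }B. \tag{3.1.2}$$

Given a unit vector $u$, put $I=\{j:u_j=\pm u\}$. For $j\notin I$, fix $e_j\perp u_j$ with $u^Te_j=1$, and let $e_{kj}$ be the projection of $e_j$ on $u_{kj}^\perp$. Then $e_{kj}\to e_j$, and $\Delta_{\eta e_{kj}}$ annihilates the $j$th unit of $f_k$ for every $\eta$.

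**Lemma 3** *Suppose that near $p\in\Omega$, the function $1_c$ equals $1$ a.e. on one side of a $C^1$ hypersurface through $p$ and $0$ a.e. on the other. Then the unit normal $u$ at $p$ equals $\pm u_j$ for some $j$.*

**Proof:** Let $u$ point into $c$, and suppose that $I$ is empty. Then $\prod_j\Delta_{\eta e_{kj}}f_k=0$. By (3.1.2), $\prod_j\Delta_{\eta e_j}1_c=0$ a.e. in a fixed neighborhood of $p$, for all small $\eta$.

Take $x\in B(p-(M-\frac12)\eta u,\ \eta/4)$ and consider the points $x+\eta\sum_{j\in J}e_j$ for $J\subseteq\{1,\dots,M\}$. The point with $|J|=M$ lies at least $\eta/4$ above the tangent plane, and all the others lie at least $\eta/4$ below it. They are all within $O(\eta)$ of $p$, where the hypersurface is within $o(\eta)$ of that plane. So for small $\eta$ the iterated difference equals $1$ for a.e. such $x$, a contradiction. $\square$

Now let $I$ be nonempty, put $\nu=M-|I|+1$, and define

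$$F_k=\Delta_{\eta u}\prod_{j\notin I}\Delta_{\eta e_{kj}}f_k,\qquad \Phi(t)=\sum_{i=0}^{\nu}(-1)^{\nu-i}\binom{\nu}{i}H(t+i\eta).$$

The function $F_k$ is a network with at most $M2^M$ units, and it is a sum of functions of $u_{kj}^Tx$ with $j\in I$. Also $\Phi=0$ on $(0,\eta)$ and $|\Phi|=1$ on $(-\eta,0)$. The next lemma shows that a jump at one point persists along its whole hyperplane, even outside $\Omega$.

**Lemma 4** *Let $p\in\Omega$ and $\ell(x)=u^T(x-p)$. Suppose that $1_c=\alpha+\iota H(\ell)$ a.e. near $p$, for constants $\alpha$ and $\iota$. Then for all sufficiently small $\eta$ the following holds: for every $p'\in\mathbb R^d$ with $\ell(p')=0$, we have $F_k\to\iota\Phi(\ell)$ in measure on $B(p',\eta)$.*

**Proof:** For small $\eta$, (3.1.2) gives $F_k\to\iota\Phi(\ell)$ in measure on $B(p,3\eta)$. Put $e=(p'-p)/L$, with the integer $L$ so large that $M\|e\|<\eta$.

For $j\in I$, let $T_{kj}$ be translation by $(u_{kj}^Te)u_{kj}$. This vector tends to $0$ because $e\perp u$. The operators $T_e$ and $T_{kj}$ agree on functions of $u_{kj}^Tx$, so

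$$\prod_{j\in I}(T_e-T_{kj})\,F_k=0\quad\text{on }\mathbb R^d.$$

Divide $z^L$ by the monic polynomial $\prod_{j\in I}(z-z_j)$ in $z$. The remainder $R(z,(z_j))$ has integer coefficients and degree less than $M$ in $z$. Setting all variables equal to $1$ shows that its coefficients sum to $1$. Since translations commute,

$$T_{p'-p}F_k=T_e^LF_k=R(T_e,(T_{kj}))\,F_k .$$

The right side is a fixed linear combination of translates of $F_k$, by vectors that converge to multiples $ie$ with $0\le i<M$. As $\ell$ is invariant under $T_e$, each translate converges to $\iota\Phi(\ell)$ in measure on $B(p,\eta)$, by (3.1.2). Hence so does $T_{p'-p}F_k$, which is the assertion. $\square$

**Proof of Theorem 1:** Call $p\in\Omega$ a *jump point* if $1_c(x)=H(u^T(x-p))$ a.e. near $p$ for some unit vector $u$. Call $p+u^\perp$ its *jump hyperplane*.

*Flatness.* By Lemma 1(b) with a nonprincipal ultrafilter, $c$ agrees a.e. on $\Omega$ with a definable set. Let $E$ be given by Lemma 1(c), and let $p\in\Omega\setminus E$. Either $1_c$ is a.e. constant near $p$, or Lemma 3 applies at all nearby points of a $C^1$ hypersurface through $p$. In the second case the normal is continuous and takes finitely many values, so it is locally constant. Then $p$ is a jump point.

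*Counting.* By Lemma 3, each jump hyperplane is normal to some $u_j$. Suppose that $n$ distinct ones are normal to $u=u_j$, and let them meet the line $\mathbb Ru$ at $p'_1,\dots,p'_n$. Choose $\eta$ so small that these points are more than $2\eta$ apart and that Lemma 4 applies to each hyperplane, with $\iota=\pm1$.

Along a subsequence, $F_k$ converges a.e. on the balls $B(p'_i,\eta)$. So for some $y$ with $\|y\|<\eta/4$ and all $i$,

$$|F_k(p'_i+y-\eta u/2)|\to1,\qquad F_k(p'_i+y+\eta u/2)\to0 .$$

These $2n$ points alternate along one line, and Lemma 1(a) gives $n\le\kappa(M2^M)$. Thus the number $K'$ of jump hyperplanes is at most $K=M\kappa(M2^M)$. Write them as $\Pi_i=\{\ell_i=0\}$, where $1_c=H(\ell_i)$ a.e. near a jump point $p_i\in\Pi_i$.

*Constancy of the jumps.* The function $1_c$ is locally a.e. constant on $\Omega\setminus(E\cup\bigcup_i\Pi_i)$. Since $E$ disconnects no ball, the same is true on $\Omega\setminus\bigcup_i\Pi_i$.

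Let $p'\in\Omega\cap\Pi_i$ lie on no other jump hyperplane. Then $1_c=\alpha+\iota H(\ell_i)$ a.e. near $p'$, for some $\alpha$ and $\iota$. Apply Lemma 4 at $p_i$ and at $p'$, with $u=\nabla\ell_i$ and the same $\eta$. On $B(p',\eta)$ the sequence $F_k$ converges both to $\Phi(\ell_i)$ and to $\iota\Phi(\ell_i)$, so $\iota=1$.

Consequently $1_c-\sum_iH(\ell_i)$ is locally a.e. constant on $\Omega$ with the pairwise intersections of the $\Pi_i$ removed. That set is connected, which proves (3.1.1).

*Logistic units.* Write the argument $s_{kj}(x)$ of the $j$th unit as a nonnegative multiple of an affine function whose coefficient vector has norm $1$. Along a subsequence these functions converge to nonzero affine functions $\lambda_j$. It suffices to show that each jump hyperplane is the zero set of some $\lambda_j$.

Otherwise that hyperplane contains a jump point $p$ at which no $\lambda_j$ vanishes, since its jump points form a relatively open set. On a ball $B$ about $p$, each $|s_{kj}|$ is then affine for large $k$. Put

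$$Q_k=\prod_{j=1}^M(1+e^{-|s_{kj}|})\in[1,2^M].$$

On $B$, the product $Q_kf_k$ is a linear combination of the $2^M$ exponentials $\exp(-\sum_{j\in J}|s_{kj}|)$, $J\subseteq\{1,\dots,M\}$. Let $u$ be the normal at $p$ pointing into $c$. For $x$ near $p$ and small $\eta$, each exponential contributes a matrix of rank at most one to

$$\big[(Q_kf_k)(x+(i-i')\eta u)\big]_{0\le i,i'\le2^M},$$

so this matrix is singular.

Choose $x$ with $0<u^T(x-p)<\eta$ such that $f_k\to H(u^T(\cdot-p))$ at all the points involved. The entries stay bounded, those above the diagonal tend to $0$, and those on it have lower limit at least $1$. The determinant therefore has lower limit at least $1$, a contradiction. $\square$

We can now specify the hypotheses. Put

$$N=\binom{d+K}{K},\qquad \phi(x)=N^{-1/2}(x^\alpha)_{|\alpha|\le K},\qquad h(w,x)=H(w^T\phi(x)).$$

Thus $\phi$ lists the monomials of degree at most $K$, and $\|\phi\|\le1$ on $X$. Let $\mu(w)$ be the error of $h(w,\cdot)$.

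Reducing (3.1.1) modulo $2$ shows that $2\cdot1_c-1$ is a.e. the sign of one of the polynomials $\pm\prod_i\big(\ell_i/(2\sqrt d)\big)$. Let $w^*$ be the coefficient vector of that polynomial. The absolute values of the coefficients of each $\ell_i$ sum to at most $2\sqrt d$. Hence $\|w^*\|\le1$ and, $P_X$-almost surely,

$$(2\cdot1_c(x)-1)\,w^{*T}\phi(x)=N^{-1/2}\prod_{i=1}^{K'}\frac{|\ell_i(x)|}{2\sqrt d}>0. \tag{3.1.3}$$

### B. Basic Algorithm

The *basic algorithm* works in rounds $k=1,2,\dots$. Put

$$r_k=\lceil\ln(2k(k+1)/\delta)\rceil .$$

In round $k$, it classifies successive examples with $v_k$ until it has made $r_k$ errors, and it accumulates

$$g_k=-\sum_{x\text{ in round }k}\phi(x)\,[h(v_k,x)-1_c(x)]. \tag{3.2.1}$$

It then obtains $v_{k+1}$ from $g_k$ by Lemma 2.

The *score* of round $k$ is the number of examples read in it so far, divided by $r_k$. After $n$ examples, let $S_n$ be the largest score. The output $w_n$ is the vector $v_k$ of the first round with that score. The algorithm stores $O(N^2)$ numbers and takes $\mathrm{poly}(N)$ operations per example. It uses no knowledge of $\epsilon$ or $P_X$.

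To state the sample size, let $s\in(0,1]$ be any number such that

$$P_X[\,|u^Tx-t|<s\,]\le\frac{\epsilon}{200K}\quad\text{for all unit vectors }u\text{ and all }t. \tag{3.2.2}$$

Such an $s$ exists for every density, because the part of such a slab inside $X$ has volume at most $2\sqrt d\,s$. The following is our main result.

**Theorem 2** *Let $\sigma$ be tame. Under Condition 1, the basic algorithm has the following properties.*

*(i) $\mu(w_n)\to0$ with probability one.*

*(ii) For $s$ as in (3.2.2), we have $P[\mu(w_n)<\epsilon\text{ for all }n>n_0]\ge1-\delta$, where*

$$n_0=\frac{4k_0r_{k_0}}{\epsilon},\qquad k_0=\lceil2GK\ln(5d/s)\rceil .$$

*(iii) The observable score bounds the error at all times: $P[\mu(w_n)\le4/S_n\text{ for all }n\ge1]\ge1-\delta$.*

**Proof:** Let $Z=\bigcup_i\{|\ell_i|<s\}$, so that $P_X(Z)\le\epsilon/200$. Outside $Z$, the quantity (3.1.3) is at least

$$\tau=N^{-1/2}\big(s/(2\sqrt d)\big)^K .$$

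Only the $r_k$ errors contribute to (3.2.1). Thus, almost surely, every completed round satisfies

$$\|g_k\|\le r_k,\qquad g_k^Tv_k\le0,\qquad g_k^Tw^*=\sum_{\text{errors }x}|w^{*T}\phi(x)|>0. \tag{3.2.3}$$

In particular $g_k\ne0$.

Call a completed round *weak* if $g_k^Tw^*<\tau\|g_k\|/2$. By (3.2.3), more than half of the errors of a weak round lie in $Z$. If the first $k$ rounds are completed and none is weak, every $w\in B(w^*,\tau/2)$ satisfies $g_j^Tw\ge0\ge g_j^Tv_j$ for $j\le k$. Lemma 2 and $N\le(2d)^K$ then give

$$k<G\ln(4N/\tau)\le2GK\ln(5d/s)\le k_0. \tag{3.2.4}$$

We next bound two exceptional events. Each round starts at a stopping time, so the examples from then on are independent of the past. Let $m_k$ be the length of round $k$.

Let $B_k$ be the event that round $k$ starts, $\mu(v_k)>0$, and $m_k>4r_k/\mu(v_k)$. Given the past, the number $Y$ of errors of $v_k$ on the next $\lfloor4r_k/\mu(v_k)\rfloor$ examples is binomial with mean at least $4r_k-1$. The event $B_k$ requires $Y\le r_k-1$. Since $E[e^{-Y}]\le e^{-E[Y]/2}$, Markov's inequality gives

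$$P[B_k]\le e^{r_k-1}e^{-(4r_k-1)/2}\le e^{-r_k}.$$

Let $B'_k$ be the event that round $k$ starts and at least $r_k/2$ of the next $\lfloor4r_k/\epsilon\rfloor$ examples lie in $Z$. Their expected number is at most $r_k/50$, so Chernoff's bound gives

$$P[B'_k]\le(e/25)^{r_k/2}\le e^{-r_k}.$$

Unless $B'_k$ occurs, a weak round $k$ has final score greater than $4/\epsilon$.

Since $2\sum_ke^{-r_k}\le\delta$, with probability at least $1-\delta$ none of these events occurs. Assume this. If $k$ is the round selected at time $n$, then $\mu(w_n)\le4r_k/m_k\le4/S_n$. This proves Part (iii).

Now let $n>n_0$, and suppose that $S_n\le4/\epsilon$. The first $k_0$ rounds have then used at most $n_0$ of the first $n$ examples, so they are all completed. By (3.2.4) one of them is weak, and its score exceeds $4/\epsilon$, a contradiction. Hence $\mu(w_n)\le4/S_n<\epsilon$, which proves Part (ii).

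For Part (i), the Borel–Cantelli lemma shows that almost surely only finitely many $B_k$ occur. The same holds for the $B'_k$, simultaneously for $\epsilon=1/2,1/3,\dots$. If some round $k$ never ends, then almost surely $\mu(v_k)=0$, and $w_n=v_k$ for large $n$.

Otherwise the positive numbers $g_k^Tw^*/\|g_k\|$ have infimum $0$, by Lemma 2. So for each $\epsilon$ infinitely many rounds are weak, and $S_n\to\infty$. Every round has a finite score, so the index of the selected round tends to infinity. Therefore $\mu(w_n)\le4/S_n$ for large $n$, and $\mu(w_n)\to0$. $\square$

**Corollary 1** *Let $\sigma$ be logistic, and let Condition 1 hold with a density bounded by $\rho$. Then Theorem 2(ii) holds with*

$$n_0=O\Big(\frac{k_0}{\epsilon}\ln\frac{k_0}{\delta}\Big),\qquad k_0=O\Big(M\binom{d+M}{M}\ln\frac{2Md\rho}{\epsilon}\Big).$$

*For fixed $M$, the total time is polynomial in $d$, $1/\epsilon$, $\ln(1/\delta)$ and $\ln\rho$.*

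**Proof:** Take $K=M$ and $s=\epsilon/(400M\sqrt d\,\rho)$. $\square$

The same holds for every tame $\sigma$, with $K$ in place of $M$.

### C. Batching Algorithm

If examples may be stored, the sample size can be made independent of the density. Put $v_0=0$. For $j=0,1,\dots$, read a fresh batch of $2N\cdot2^j$ examples and put $y_i=2\cdot1_c(x_i)-1$. Let $v_{j+1}$ be the point nearest to $v_j$ in

$$\{w:y_iw^T\phi(x_i)\ge1\text{ for all }i\text{ in the batch}\}.$$

By (3.1.3), this set almost surely contains a multiple of $w^*$. The optimality conditions give the update the form

$$v_{j+1}=v_j+\sum_i\gamma_i\,y_i\,\phi(x_i), \tag{3.3.1}$$

where the step sizes $\gamma_i\ge0$ vanish on inactive constraints. Let $w_n$ be the latest vector available after $n$ examples.

**Theorem 3** *Let $\sigma$ be tame. Under Condition 1, the batching algorithm satisfies $\mu(w_n)\to0$ with probability one, and*

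$$P\Big[\mu(w_n)<\epsilon\ \text{ for all }n\ge\frac8\epsilon\Big(N\ln4+\ln\frac2\delta\Big)\Big]\ge1-\delta .$$

*For logistic $\sigma$, $N=\binom{d+M}{M}$.*

**Proof:** We use the block argument of Bousquet et al. [4]. By Carathéodory's theorem for cones, at most $N$ of the $\gamma_i$ in (3.3.1) need be nonzero. Any part of the batch that contains those examples yields the same $v_{j+1}$.

Split the batch in advance into $2N$ blocks of size $2^j$. Then $v_{j+1}$ is the vector computed from some $N$ blocks, and it makes no error on the other $N$. For each fixed choice of $N$ blocks, the computed vector is independent of the remaining blocks. Therefore

$$P[\mu(v_{j+1})\ge\epsilon]\le\binom{2N}{N}(1-\epsilon)^{N2^j}\le4^Ne^{-\epsilon N2^j}.$$

This is summable for every $\epsilon$, which gives almost sure convergence.

Put $a=N\ln4+\ln(2/\delta)$, and let $j_0$ be the least $j$ with $\epsilon N2^j\ge a$. The sum of the bounds over $j\ge j_0$ is at most $2\cdot4^Ne^{-a}=\delta$. Since $j_0\ge1$, batches $0,\dots,j_0$ use fewer than $4N2^{j_0}<8a/\epsilon$ examples. $\square$

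Each step is a convex quadratic program in $N$ variables. As with linear programming, the usual polynomial bounds on its running time involve the precision of the data.

### D. Lower Bound

A network has only $(d+2)M$ weights, so one may ask whether an efficient learner needs $d^M$ examples. We answer this in the statistical query model of Feldman et al. [10]. A *query* is a function $\psi$ from labeled examples to $[0,1]$. If its mean is $p$, the oracle $\mathrm{VSTAT}(n)$ may return any number within

$$\max\{1/n,\ \sqrt{p(1-p)/n}\}$$

of $p$. This is the accuracy supplied by $n$ examples.

**Theorem 4** *For each $M$ there is $\beta>0$ with the following property. Let $\sigma$ be any sigmoid, $0<\epsilon\le1/4$, $q\ge2$ and $\ln(qd)\le\beta d$. Suppose that an algorithm makes at most $q$ queries to $\mathrm{VSTAT}(n)$ and, whenever Condition 1 holds with $\Omega=(0,1)^d$, attains error below $\epsilon$ with probability at least $1/2$. Then*

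$$n\ge\frac\beta\epsilon\Big(\frac d{\ln(qd)}\Big)^M .$$

We use the "parallel pancakes" construction of Diakonikolas, Kane and Stewart [8] and the counting argument of [10]. In [5,23] each label has its own pancakes, so $M$ thresholds allow about $M$ Gaussian moments to be matched. We instead pass a threshold through the middle of each pancake, which nearly matches $2M-1$ moments.

**Proof:** Constants depend only on $M$, and taking $\beta$ small makes $d$ large. We use labels $y=\pm1$ and coordinates $z$ given by $x=\frac12\mathbf 1+z/d$.

*The concepts.* By Gauss–Hermite quadrature, some random variable $\xi$ with $M$ values $\xi_1<\dots<\xi_M$ has the standard Gaussian moments up to order $2M-1$. Put $\eta=d^{-M}$ and $t_j=\xi_j+2\eta$. Let $\zeta=\xi+\eta U$, with $U$ independent and uniform on $[1,3]$.

Let $\chi(t)=1$ if an odd number of the $t_j$ lie below $t$, and $\chi(t)=-1$ otherwise. Given $\xi$, the sign $\chi(\zeta)$ is uniform. For a unit vector $u$, the concept $\{\chi(u^Tz)=1\}$ has indicator $\sum_j(-1)^{j-1}H(u^Tz-t_j)$, which is a limit of $M$-unit networks.

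*Correlations.* Under the law $R$, let $z$ be standard Gaussian and $y$ an independent uniform sign. Under $R_u$, let $u^Tz$ have the law of $\zeta$, let the orthogonal component be an independent standard Gaussian, and let $y=\chi(u^Tz)$. Then

$$L_u:=\frac{dR_u}{dR}-1=\Lambda(u^Tz)\big(1+y\chi(u^Tz)\big)-1,$$

where $\Lambda=O(1/\eta)$ is the density of $\zeta$ relative to the Gaussian. Norms and inner products are taken in $L^2(R)$. Expansion in the orthonormal Hermite polynomials $\Psi_k$ gives

$$\langle L_u,L_{u'}\rangle=\sum_{k\ge1}(a_k^2+b_k^2)(u^Tu')^k,\qquad a_k=E[\Psi_k(\zeta)],\quad b_k=E[\chi(\zeta)\Psi_k(\zeta)].$$

For $1\le k<2M$, both expectations vanish when $\Psi_k(\zeta)$ is replaced by $\Psi_k(\xi)$. Hence $a_k,b_k=O(\eta)$ in that range. For all $k$, the three-term recurrence gives $|\Psi_k(t)|\le(1+|t|)^k$, and $\zeta$ is bounded. So for some $C_1\ge1$,

$$\|L_u\|^2\le C_1d^M,\qquad|\langle L_u,L_{u'}\rangle|\le C_1(\eta^2+\lambda^{2M})\ \text{ if }|u^Tu'|\le\lambda\le1/C_1 .$$

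Put

$$r=8(q+1)d^{2M},\qquad\lambda^2=\frac{4\ln r}{d},\qquad\gamma=2C_1\lambda^{2M}.$$

For small $\beta$ we have $\lambda\le1/C_1$ and $\gamma\le1/32$. Hoeffding's inequality for random vectors in $\{\pm d^{-1/2}\}^d$ yields $r$ unit vectors with pairwise $|u^Tu'|\le\lambda$. Since $\lambda^{2M}\ge d^{-M}$, these satisfy $|\langle L_u,L_{u'}\rangle|\le\gamma$ and $\|L_u\|^2\le\gamma d^{2M}$.

Given $\psi\in L^2(R)$, let $J$ be the set of these vectors with $\langle\psi,L_u\rangle>\sqrt{2\gamma}\|\psi\|$. By the Cauchy–Schwarz inequality,

$$2\gamma|J|^2\le\Big\|\sum_{u\in J}L_u\Big\|^2\le\gamma d^{2M}|J|+\gamma|J|^2 .$$

Thus $|J|\le d^{2M}$. Treating $-\psi$ in the same way, we obtain

$$|\langle\psi,L_u\rangle|\le\sqrt{2\gamma}\,\|\psi\|\quad\text{for all but at most }2d^{2M}\text{ vectors }u. \tag{3.4.1}$$

*The distributions.* Let $R'_u$ be $R_u$ conditioned on the cube $\|z\|_\infty<d/2$. By Gaussian tail bounds, the discarded mass is at most $d^{-M}\le\gamma$. Under $R_0$, let $z$ be uniform on $B(0,\eta)$ and let $y=\chi(0)$. This label is correct for every $u$, since all $|t_j|>\eta$ for large $d$. Define

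$$P_u=4\epsilon R'_u+(1-4\epsilon)R_0,\qquad Q=4\epsilon R+(1-4\epsilon)R_0 .$$

Each $P_u$ is an instance of Condition 1 with $\Omega=(0,1)^d$. Extend queries and hypotheses by constants outside the cube.

*The oracle.* Suppose that $n\le1/(128\epsilon\gamma)$. For a query $\psi$, let $p_0$ and $p$ be its means under $Q$ and $P_u$. Put $V=p_0(1-p_0)$, so that $4\epsilon\|\psi-p_0\|^2\le V$. If the inequality in (3.4.1) holds for $\psi-p_0$, then

$$\omega:=|p-p_0|\le\sqrt{8\epsilon\gamma V}+4\epsilon\gamma\le\frac14\sqrt{\frac Vn}+\frac1{4n}.$$

If $\omega>1/n$, this gives $V\ge9n\omega^2$, and hence $p(1-p)\ge V-\omega\ge n\omega^2$. So in every case $p_0$ is a permitted answer.

Likewise, the error indicator $\psi$ of any hypothesis has mean $1/2$ under $R$, and $\|\psi-1/2\|=1/2$. If the inequality in (3.4.1) holds for $\psi-1/2$, the error under $P_u$ is at least

$$4\epsilon\big(1/2-\sqrt{\gamma/2}-\gamma\big)\ge\epsilon .$$

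Let the oracle answer $p_0$ whenever this is permitted. Fix the random choices of the algorithm and consider its run when all answers are $p_0$. Its queries and output exclude at most $2(q+1)d^{2M}=r/4$ vectors through (3.4.1). For every other $u$, the algorithm follows this same run and fails.

Averaging over the random choices, we find a $u$ on which it fails with probability at least $3/4$. Therefore $n>1/(128\epsilon\gamma)$. Since $\ln r=O(\ln(qd))$, the theorem follows. $\square$

For logistic units, fixed $M$ and $\delta$, and $q$ polynomial in $d$, the bounds of Theorems 3 and 4 differ by a factor $O(\ln^Md)$. The one-dimensional marginals of the distributions $P_u$ have densities at most $d^{O(M)}$. So on these instances Theorem 2 also gives $d^M/\epsilon$ up to logarithmic factors. Theorem 4 applies only to statistical query algorithms. Our algorithms inspect individual examples, and we do not claim a lower bound for all polynomial-time learners.

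## IV. CONCLUSIONS

For tame activation functions and distributions with a density, approximation by a fixed number of hidden units suffices for incremental PAC learning. The basic algorithm gives almost sure convergence and time-uniform finite sample bounds with constant work per example. The batching algorithm has a sample size independent of the density. For logistic units, its exponent in $d$ agrees with the statistical query lower bound.

Several questions remain. First, the least possible $K$ in Theorem 1 is not determined here for other smooth sigmoids, such as erf. Second, it would be useful to remove the factor $\ln(1/s)$ from Theorem 2 while keeping the storage fixed. Third, our hypotheses are polynomial threshold functions, and we have not addressed the recovery of an $M$-unit network.
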